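# Loss and persistence of edges in the iterated graph Laplacian under grid refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated graph Laplacian method solves a sequence of $\ell^2$–$\ell^q$ Tikhonov problems, each penalized by a graph Laplacian whose Gaussian weights come from the previous iterate. We ask whether the graph retains any information about the image as the number $N$ of pixels grows. We fix the data, the graph radius, the contrast cap $B$, and a forward operator that is bounded on $L^q$ and does not annihilate constants. The regularization parameters have order at least $N^q$, as the discrepancy principle forces. For a fixed bandwidth $\sigma$ and any initial reconstruction, all iterates from the second onward approach classical Tikhonov reconstructions with the Euclidean Laplacian. If $\sigma$ depends on $N$, and either $q=2$ or the iterates have bounded range, there is a sharp transition at $\sigma^2\log N=2B^2$. Above it, the initial reconstruction is forgotten in a bounded number of steps. Below it, a block image with jumps at least $B$ persists through all iterations, given exact data that determine its gray levels. For $q>1$ and a Lipschitz initial reconstruction, the graph has no effect in the limit whenever $\sigma\ge N^{-\beta}$ with $\beta<1/2$, and the exponent $1/2$ is optimal.

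## 1. Introduction

Consider the recovery of an image $x_{\rm gt}\in L^2(\Omega)$, $\Omega=(0,1)^2$, from the equation

$$Kx=y^\delta,\qquad \|y^\delta-Kx_{\rm gt}\|_Y\le\delta. \tag{ME}$$

Here $K$ is a bounded linear operator from $L^2(\Omega)$ into a Hilbert space $Y$, with $K\mathbf 1\neq0$. Reconstructions are sought in the space $X$ of images with $N=n^2$ square pixels.

Starting from $x_0\in X$, the *standard iterated graph Laplacian scheme* computes

$$x_k\in\operatorname*{argmin}_{x\in X}\Big\{\frac12\|Kx-y^\delta\|_Y^2+\frac{\alpha_k}{q}\|\Delta_{x_{k-1}}x\|_q^q\Big\},\qquad k\ge1, \tag{1}$$

where $q\in[1,2]$. The graph Laplacian $\Delta_z$ joins pixels $i,j$ at distance at most $R$ with the weight

$$\omega_z(i,j)=\exp\Big(-\frac{\min\{|z(i)-z(j)|,B\}^2}{\sigma^2}\Big)\ \ge\ \omega_*:=e^{-B^2/\sigma^2}. \tag{2}$$

The single step is due to Bianchi et al. [6], and the iteration was proposed in [5]. An explicit variant is studied in [3]. Aleotti, Bianchi, Boßmann, Donatelli and Maurino [1] added an error-equation scheme and a mixed scheme. They proved convergence as $\delta\to0$ on each grid, with bounds independent of $N$ under a uniform coercivity hypothesis. In their analysis $R$, $B$ and $\sigma$ do not depend on $N$.

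The purpose of rebuilding the graph is to pass edge information from one step to the next. This suggests a question that the works above do not address: *does that information survive when the grid is refined?*

We fix $K$, $y^\delta$, $R$ and $B$, let $N\to\infty$, and assume $\alpha_k\ge\lambda_{\min}N^q$ for some $\lambda_{\min}>0$. Appendix A shows that the discrepancy principle forces this bound. The answer has three parts.

*Edges are lost for large bandwidths.* If $\sigma$ is fixed, then $x_2,x_3,\dots$ approach Tikhonov reconstructions with the Euclidean Neumann Laplacian, for every choice of $x_0$ (Corollary 1). These limits have no jumps. If $K$ is bounded on $L^q$ and the iterates stay in, or are clipped to, a fixed interval, the same holds whenever $\liminf\sigma^2\log N>2B^2$. Without the range assumption, it holds after a bounded number of steps whenever $\liminf\sigma^2\log N>(1+2/q)B^2$ (Theorem 4.1).

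*Edges persist for small bandwidths.* Suppose that $\limsup\sigma^2\log N<2B^2$ and $\alpha_k=\lambda N^q$. Let $x_{\rm gt}$ be a block image with jumps at least $B$, and let the data be exact and determine its gray levels. Then the iteration started at $x_{\rm gt}$ stays uniformly close to it forever (Theorem 5.1 and Corollary 3). Hence the threshold

$$\sigma^2\log N=2B^2$$

is sharp for $q=2$, and it is sharp for every $q\in[1,2]$ among runs of bounded range.

*Creating edges requires much smaller bandwidths.* If $q>1$, $x_0$ is uniformly Lipschitz, and $\sigma\ge N^{-\beta}$ with $\beta<1/2$, then every iterate approaches the classical reconstruction, even without a cap. This fails in general when $\sigma\sqrt N\to0$ (Theorem 6.1).

Several earlier results are related to these. Lassas and Siltanen [12] showed that Bayesian total variation priors lose their edge-preserving property under refinement. Pang and Cheung [13] derived a continuum limit for the quadratic form of a graph Laplacian built from prescribed feature functions. Buades, Coll and Morel [8] showed that a neighborhood filter acts on a smooth image like the heat equation when its bandwidth is large compared with its spatial radius. This anticipates the scale $N^{-1/2}$ of Theorem 6.1. Esedoglu [10] obtained a limit with jumps for the one-dimensional Perona–Malik scheme by scaling its parameter with the grid.

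The closest precedent for the logarithmic threshold is the work of Franco and Tavares [11] on exclusion processes. There, a prescribed smooth membrane of conductance $n^{-\gamma}$ is invisible in the limit for $\gamma<1$ and insulating for $\gamma>1$. Our threshold corresponds to $\omega_*=n^{-1}$. In (1), however, the small weights are produced by a nonlinear iteration from an arbitrary image. They need not lie on a curve, the ellipticity constant degenerates with $N$, and for $q=1$ the Laplacian of an iterate is controlled only as a measure.

We handle these difficulties by following one number, the mean excess resistance of the graph. It controls the distance from the Green operator of the graph to the Euclidean one in every $L^p$ operator norm, wherever the small weights lie (Theorem 2.1). It also satisfies a closed recursive inequality along the iteration.

Section 2 proves the graph estimates, and Section 3 treats a single step. Sections 4, 5 and 6 concern the loss, persistence and creation of edges. The appendices discuss the hypotheses and prove a Hölder estimate.

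## 2. Graph setting and Green operator estimates

Let $P=\{1,\dots,n\}^2$, $n\ge2$. We identify $X=\mathbb R^P$ with the functions on $\overline\Omega$ that are constant on each pixel, assigning shared boundary points to one adjacent pixel. The normalized norms $\|\cdot\|_p$ of [1] are then the $L^p(\Omega)$ norms. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ product, $\bar u$ for the mean of $u$, and $\Pi$ for averaging over pixels.

To keep the word "edge" for images, we call the edges of the graph *links*. The set $E$ of links consists of the pairs of distinct pixels at Manhattan distance at most $R\in\mathbb N$. Each pixel lies on at most $d=2R(R+1)$ links. We orient the links in a translation-invariant way and put $\nabla_eu=u(j)-u(i)$ for $e=(i,j)$. For $A\subset P$, let $\partial A$ be the set of links with exactly one endpoint in $A$.

For weights $\omega\in(0,1]^E$, set

$$(\Delta_\omega u)(i)=\sum_{j}\omega(i,j)\big(u(i)-u(j)\big),\qquad \mathcal E_\omega(u,v)=\sum_{e}\omega_e\nabla_eu\,\nabla_ev=\langle N\Delta_\omega u,v\rangle,$$

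and $\mathcal E_\omega(u)=\mathcal E_\omega(u,u)$. The subscript $1$ refers to unit weights, and the subscript $z$ to the weights (2).

**Definition 1 (Green operator and excess resistance).** For $f\in X$, let $G_\omega f$ be the mean-zero solution of $N\Delta_\omega u=f-\bar f$. The *excess resistance* of $\omega$ is

$$\varrho(\omega)=\frac1N\sum_{e\in E}\Big(\frac1{\omega_e}-1\Big).$$

We write $\varrho(z)$ for $\varrho(\omega_z)$.

Unless stated otherwise, constants $C$ do not depend on $N$, $\sigma$, the weights, or the iteration index.

We use three standard grid inequalities. If $c$ is a median of $v\in X$ and $p<\infty$, then

$$\|v-c\|_1\le\frac Cn\sum_e|\nabla_ev|,\qquad \|v-c\|_p^2\le C_p\,\mathcal E_1(v),\qquad \|v-c\|_\infty^2\le C\log n\;\mathcal E_1(v). \tag{3}$$

These are the Poincaré, Sobolev and discrete Sobolev inequalities for the piecewise linear interpolant. For the last one, see [7, Section 4.9].

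We also use the following fact. Let $f=N\Delta_\omega u$, and let $z$ be obtained by clipping $u$ to an interval of length $D$. Since $(\nabla_ez)^2\le\nabla_eu\,\nabla_ez$ and $\bar f=0$,

$$\mathcal E_\omega(z)\le\langle f,z\rangle\le\tfrac D2\|f\|_1. \tag{4}$$

### 2.1. Estimates in terms of the excess resistance

The first lemma is a discrete form of the level-set method of Stampacchia and Talenti [14, 15]. That integrable resistances suffice for maximum-norm bounds in the plane is known for continuum equations without a source term [4, Proposition 1].

**Lemma 1.** *Let $A\subset P$ with $0<|A|\le N/2$.*

(i) *The set $A$ meets at most $2|\partial A|$ rows and at most $2|\partial A|$ columns. In particular, $|A|\le4|\partial A|^2$.*

(ii) *If $N\Delta_\omega u\le1$ on $A$, and $u\le t_0$ at every pixel outside $A$ that is linked to $A$, then*

$$\max_Au\le t_0+4\big(d|A|/N+\varrho(\omega)\big).$$

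*Proof.* (i) If $A$ contains no full column, every column that meets $A$ contains a link of $\partial A$. If $A$ contains a full column, it meets every row. At most $n/2$ rows lie in $A$, so $|\partial A|\ge n/2$. This proves the claim for columns, and rows are symmetric.

(ii) For $t_0<t<\max_Au$, put $A_t=\{i\in A:u(i)>t\}$. Each link of $\partial A_t$ joins some $i\in A_t$ to some $j$ with $u(j)\le t<u(i)$. Sum the inequality $\Delta_\omega u\le 1/N$ over $A_t$, and then use (i) and Cauchy–Schwarz:

$$\sum_{e\in\partial A_t}\omega_e|\nabla_eu|\le\frac{|A_t|}N\le\frac{4|\partial A_t|^2}N\le\frac4N\Big(\sum_{e\in\partial A_t}\omega_e|\nabla_eu|\Big)\Big(\sum_{e\in\partial A_t}\frac1{\omega_e|\nabla_eu|}\Big).$$

Hence $1\le\frac4N\sum_{e\in\partial A_t}(\omega_e|\nabla_eu|)^{-1}$. A link $e$ belongs to $\partial A_t$ for a set of $t$ of length at most $|\nabla_eu|$. Integration in $t$ gives

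$$\max_Au-t_0\le\frac4N\sum_{e\text{ meets }A}\frac1{\omega_e}\le4\Big(\frac{d|A|}N+\varrho(\omega)\Big).\qquad\square$$

**Lemma 2.** (i) *For $1\le p\le\infty$, we have $\|G_\omega f\|_p\le C(1+\varrho(\omega))\|f\|_p$.*

(ii) *If $\omega\ge\underline\omega>0$ and $1\le p<\infty$, then $\|G_\omega f\|_p\le C_p\,\underline\omega^{-1}\|f\|_1$.*

*Proof.* Let $u=G_\omega f$, and let $c$ be a median of $u$.

(i) If $\|f\|_\infty\le1/2$, apply Lemma 1(ii) to $u$ on $\{u>c\}$ and to $-u$ on $\{u<c\}$. Since $\bar u=0$, this gives $\|u\|_\infty\le4d+8\varrho(\omega)$. Symmetry of $G_\omega$ gives the case $p=1$, and the Riesz–Thorin theorem gives the rest.

(ii) Clip $u-c$ to $[-M,M]$. By (4) and the second inequality in (3), for every finite $r\ge1$,

$$N^{-1}\big|\{|u-c|>M\}\big|\le\Big(\frac{C_r\|f\|_1}{\underline\omega M}\Big)^{r/2}.$$

Take $r>2p$ and integrate this tail bound. $\square$

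We now introduce the Euclidean counterpart of $G_\omega$. Put

$$\kappa=\frac12\sum_{r\in\mathbb Z^2,\ |r_1|+|r_2|\le R}r_1^2.$$

Let $\mathcal Gg$ be the mean-zero solution of $-\kappa\nabla^2V=g-\bar g$ in $\Omega$ with homogeneous Neumann conditions. Even reflection turns this into a periodic problem, so $\mathcal G$ is bounded from $L^p$ to $W^{2,p}$ for $1<p<\infty$. In particular, $\|\mathcal Gg\|_{C^{1,1/2}}\le C\|g\|_\infty$, and $\mathcal G\colon L^p\to C(\overline\Omega)$ is compact for $p>1$.

By duality, $\mathcal G$ maps the space $\mathcal M$ of finite measures on $\overline\Omega$ into every $L^p$ with $p<\infty$. It sends weak-$*$ convergent sequences to norm convergent ones. Its range lies in $W^{1,1}$, because the periodic Green function has an integrable gradient.

**Theorem 2.1.** *If $\varrho(\omega)\le1$, then for every $1\le p\le\infty$,*

$$\|G_\omega\Pi-\mathcal G\|_{L^p\to L^p}\le C\big(\varrho(\omega)+n^{-1}\big)^{1/4},$$

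*where $C$ depends only on $R$. The same bound holds from $\mathcal M$ to $L^1$.*

*Proof.* Put $\theta=\varrho(\omega)+1/n$. Both operators are symmetric and annihilate constants. By duality and interpolation, it suffices to prove

$$\sup_{\overline\Omega}|G_\omega\Pi g-\mathcal Gg|\le C\theta^{1/4}\qquad\text{when }\bar g=0,\ \|g\|_\infty\le1.$$

Let $V=\mathcal Gg$, let $v\in X$ hold the values of $V$ at the pixel centers, and put $u=G_\omega\Pi g$ and $w=u-v$. Since $|v-V|\le C/n$, it remains to bound $w$.

*Step 1: energy estimate.* For a nearest-neighbor link $\ell$, let $\nu_\ell$ be its unit direction and $\xi_\ell$ the midpoint of the side shared by its pixels. Let $I_\ell$ be the flux of $\kappa\nabla V$ through that side. The divergence theorem on each pixel gives, for $\phi\in X$,

$$\mathcal E_\omega(u,\phi)=\langle g,\phi\rangle=\sum_\ell I_\ell\nabla_\ell\phi,\qquad I_\ell=\frac\kappa n\,\nu_\ell\cdot\nabla V(\xi_\ell)+O(n^{-3/2}).$$

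Next, expand each $\nabla_e\phi$ along the lattice path that runs first horizontally and then vertically. This gives

$$\mathcal E_1(v,\phi)=\sum_\ell\tilde I_\ell\nabla_\ell\phi,\qquad |\tilde I_\ell|\le C/n.$$

Suppose that $\ell$ is more than $2R$ pixels from the boundary. Exactly $|r\cdot\nu_\ell|$ links with a given offset $r$ use $\ell$, each with the sign of $r\cdot\nu_\ell$. For these links, $\nabla_ev=n^{-1}r\cdot\nabla V(\xi_\ell)+O(n^{-3/2})$. The sum of $(r\cdot\nu_\ell)\,r$ over the oriented offsets is $\kappa\nu_\ell$. Hence $I_\ell-\tilde I_\ell=O(n^{-3/2})$ for all but $O(n)$ links $\ell$.

Set $I_e=\tilde I_e=0$ on longer links. Then

$$\mathcal E_\omega(w,\phi)=\sum_e\zeta_e\nabla_e\phi,\qquad \zeta_e=(1-\omega_e)\nabla_ev+I_e-\tilde I_e.$$

We have $|\zeta_e|\le C/n$. Since $(1-\omega_e)^2\le\omega_e^{-1}-1$, we also have $\sum_e\zeta_e^2\le C\theta$. Taking $\phi=w$ and using Cauchy–Schwarz,

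$$\mathcal E_\omega(w)\le\sum_e\frac{\zeta_e^2}{\omega_e}\le\sum_e\zeta_e^2+C\varrho(\omega)\le C\theta.$$

Since $\sum_e\omega_e^{-1}\le CN$, a second use of Cauchy–Schwarz yields

$$\sum_e|\nabla_ew|\le Cn\theta^{1/2}. \tag{5}$$

*Step 2: maximum-norm estimate.* Let $c$ be a median of $w$. By (3), (5) and $|\bar w|\le C/n$, we have $|c|\le C\theta^{1/2}$. The left side of (5) equals $\int|\partial\{w>t\}|\,dt$. Hence there is $t\in[c,c+\theta^{1/4}]$ with

$$|\partial\{w>t\}|\le Cn\theta^{1/4}.$$

Suppose that $w(i)>t$, and let $A$ be the connected component of $\{w>t\}$ that contains $i$ in the graph $(P,E)$. Then $|A|\le N/2$ and $\partial A\subset\partial\{w>t\}$. By Lemma 1(i), $|A|\le CN\theta^{1/2}$. Since $A$ is connected, the same lemma bounds its diameter by $Cn\theta^{1/4}$ pixels.

As $V$ is Lipschitz, every pixel $j\notin A$ linked to $A$ satisfies

$$u(j)\le t+v(j)\le v(i)+C\theta^{1/4}.$$

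Lemma 1(ii) now gives $w(i)\le C\theta^{1/4}$. The same bound is trivial if $w(i)\le t$. Replacing $g$ by $-g$ completes the proof. $\square$

### 2.2. Resistance of the rebuilt graph

The next lemma estimates the new graph in terms of the penalty on the old one. Part (ii) rests on a weak-type form of the multiplicative inequality $\|\nabla u\|_q^2\lesssim\|u\|_q\|\Delta u\|_q$; compare [9].

**Lemma 3.** *Let $\omega\ge\omega_*$, $u\in X$ and $f=N\Delta_\omega u$.*

(i) *If $z$ is obtained by clipping $u$ to an interval of length $D$, then*

$$\varrho(z)\le\frac{D\|f\|_1}{2B^2N\omega_*^2}.$$

(ii) *For $q\in[1,2]$,*

$$\varrho(u)\le\frac{1+d}{\omega_*}\Big(\frac{\|u-\bar u\|_q\,\|f\|_q}{B^2N\omega_*}\Big)^{q/2}.$$

*Proof.* Convexity of $t\mapsto e^{t/\sigma^2}-1$ on $[0,B^2]$ gives, for every $z\in X$,

$$\varrho(z)\le\frac1{B^2N\omega_*}\sum_e\min\{|\nabla_ez|,B\}^2. \tag{6}$$

Part (i) follows from (6), (4) and $\mathcal E_1\le\omega_*^{-1}\mathcal E_\omega$.

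For (ii), we may assume $\bar u=0$ and $u\ne0$. Let $z$ be the clipping of $u$ to $[-M,M]$. Since $|z|\le M^{2-q}|u|^{q-1}$, (4) and Hölder's inequality give

$$\mathcal E_1(z)\le\omega_*^{-1}M^{2-q}\|f\|_q\|u\|_q^{q-1}.$$

At most $dN\|u\|_q^qM^{-q}$ links have an endpoint where $|u|>M$. On all other links, $\nabla_eu=\nabla_ez$. By (6),

$$\varrho(u)\le\frac1{\omega_*}\Big(\frac{M^{2-q}\|f\|_q\|u\|_q^{q-1}}{B^2N\omega_*}+\frac{d\,\|u\|_q^q}{M^q}\Big).$$

Choose $M^2=B^2N\omega_*\|u\|_q/\|f\|_q$. $\square$

## 3. Single iteration step and continuum limit

Throughout, $K\colon L^2(\Omega)\to Y$ is bounded and independent of $N$, and $K\mathbf 1\ne0$. Each statement specifies which of the following hypotheses it needs.

**Hypothesis 1 (Forward operator).** There is a constant $M_K$ such that $\|Ku\|_Y\le M_K\|u\|_q$ for all $u\in L^2(\Omega)$.

This is automatic for $q=2$. It holds for every $q\in[1,2]$ if $K$ is a blur with a square-integrable kernel, or a tomographic operator made of finitely many strip integrals.

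**Hypothesis 2 (Regularization parameters).** We have $\alpha_k=\lambda_kN^q$, where $\lambda_k\ge\lambda_{\min}$ and $\lambda_{\min}>0$ is independent of $N$ and $k$.

The numbers $\lambda_k$ may depend on $N$ and on the previous iterates. Define

$$T_{\lambda,z}(y)=\operatorname*{argmin}_{u\in X}\Big\{\frac12\|Ku-y\|_Y^2+\frac\lambda q\|N\Delta_zu\|_q^q\Big\}.$$

This set is nonempty, since $\ker\Delta_z$ consists of the constants and $K\mathbf 1\neq0$. Scheme (1) reads $x_k\in T_{\lambda_k,x_{k-1}}(y^\delta)$. If $\lambda\ge\lambda_{\min}$ and $\|y\|_Y\le M_y$, comparison with the zero image shows that every minimizer satisfies

$$\|Ku-y\|_Y\le\|y\|_Y,\qquad \|N\Delta_zu\|_q\le F:=\Big(\frac{qM_y^2}{2\lambda_{\min}}\Big)^{1/q}. \tag{7}$$

**Definition 2 (Classical reconstructions).** Let

$$\Psi_\lambda(c,f)=\frac12\|K(c+\mathcal Gf)-y\|_Y^2+\frac\lambda q\|f\|_q^q,$$

where $c\in\mathbb R$ and $f\in L^q$ has mean zero. For $q=1$, we let $f$ range over the measures of total mass zero, with the total variation norm. We denote by $\mathcal T_\lambda(y)$ the set of images $c+\mathcal Gf$ given by minimizers of $\Psi_\lambda$. For $\lambda=\infty$ we impose $f=0$.

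This is Tikhonov regularization with the penalty $\frac\lambda q\|\kappa\nabla^2u\|_q^q$ and Neumann conditions. By the direct method and the properties of $\mathcal G$, the set $\mathcal T_\lambda(y)$ is nonempty and compact in $L^2$. For $q>1$ it is a single point, by strict convexity. Its elements belong to $W^{1,1}(\Omega)$ and therefore have no jumps along curves.

We write $\operatorname{dist}_p$ for the distance in $L^p$.

**Proposition 1.** *Let $\lambda\ge\lambda_{\min}$, $\|y\|_Y\le M_y$, $\varrho(z)\le1$ and $u\in T_{\lambda,z}(y)$. Put $\theta=\varrho(z)+1/n$.*

(i) *Under Hypothesis 1, if $q>1$, then $\|u-\mathcal T_\lambda(y)\|_q\le C\theta^{1/8}$.*

(ii) *Under Hypothesis 1, fix $q\in[1,2]$ and $y$. Along any sequence with $\theta\to0$ and $\lambda\to\lambda_\infty\in[\lambda_{\min},\infty]$, we have $\operatorname{dist}_q(u,\mathcal T_{\lambda_\infty}(y))\to0$.*

(iii) *If the weights $\omega_z$ stay above a fixed positive constant, then* (ii) *holds without Hypothesis 1, and with $\operatorname{dist}_2$ in place of $\operatorname{dist}_q$.*

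*Proof.* Let $\Psi_{\lambda,z}$ be $\Psi_\lambda$ with $\mathcal G$ replaced by $G_z\Pi$. Since $\Pi$ does not increase norms, the pair $(c,f)=(\bar u,N\Delta_zu)$ minimizes $\Psi_{\lambda,z}$. Let $(c^*,f^*)$ minimize $\Psi_\lambda$, and put $u^*=c^*+\mathcal Gf^*$.

Comparison with $(0,0)$ bounds both residuals, and it bounds $\|f\|_q$ and $\|f^*\|_q$ by $F$. Since $K\mathbf 1\ne0$, the numbers $c$ and $c^*$ are bounded too. By Theorem 2.1, the two functionals differ by at most $C\theta^{1/4}$ at both pairs. With $\tilde u=c+\mathcal Gf$, we obtain

$$\Psi_\lambda(c,f)\le\min\Psi_\lambda+C\theta^{1/4},\qquad \|u-\tilde u\|_q\le C\theta^{1/4}. \tag{8}$$

(i) For $1<q\le2$ and real $s,t$, not both zero,

$$|s|^q+|t|^q-2\Big|\frac{s+t}2\Big|^q\ge\frac{q(q-1)}4(|s|+|t|)^{q-2}(s-t)^2.$$

Evaluate $\Psi_\lambda$ at the midpoint of the two pairs. This inequality, Hölder's inequality and (8) give

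$$\frac14\|K(\tilde u-u^*)\|_Y^2+\frac{\lambda(q-1)}4(2F)^{q-2}\|f-f^*\|_q^2\le C\theta^{1/4}.$$

Moreover, $|c-c^*|\,\|K\mathbf 1\|_Y\le\|K(\tilde u-u^*)\|_Y+C\|f-f^*\|_q$. Thus $\|\tilde u-u^*\|_q\le C\theta^{1/8}$, and (i) follows from (8).

(ii) Every subsequence has a further subsequence along which $c$ converges and $f$ converges weakly, or weak-$*$ if $q=1$. Along it, $\tilde u$ converges in $L^2$. By (8) and lower semicontinuity, the limit pair minimizes $\Psi_{\lambda_\infty}$. When $\lambda_\infty=\infty$, we use here that $\lambda\|f\|_q^q$ is bounded, so that $f\to0$. The second bound in (8) proves the claim.

(iii) By Lemma 2(ii), the operators $G_z\Pi-\mathcal G$ are uniformly bounded from $\mathcal M$ to $L^4$. Theorem 2.1 and the inequality $\|v\|_2\le\|v\|_1^{1/3}\|v\|_4^{2/3}$ show that their norm from $\mathcal M$ to $L^2$ is $O(\theta^{1/12})$. Hence (8) holds with the $L^2$ norm and with $\theta^{1/12}$ in place of $\theta^{1/4}$. This uses only the boundedness of $K$ on $L^2$. The proof of (ii) now applies. $\square$

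We also need an upper bound for the minimum value on an arbitrary graph.

**Lemma 4.** *For $\lambda,t>0$, $u\in T_{\lambda,z}(y)$ and $\varphi\in X$,*

$$\frac12\|Ku-y\|_Y^2+\frac\lambda q\|N\Delta_zu\|_q^q\le\frac12\Big(\|K\varphi-y\|_Y+\|K\|\sqrt{t\,\mathcal E_z(\varphi)}\Big)^2+\frac\lambda q\Big(\frac{\mathcal E_z(\varphi)}t\Big)^{q/2},$$

*where $\|K\|$ is the norm of $K$ on $L^2$.*

*Proof.* Let $v$ minimize $\|v-\varphi\|_2^2+t\,\mathcal E_z(v)$. Then $\|v-\varphi\|_2^2\le t\,\mathcal E_z(\varphi)$ and $N\Delta_zv=(\varphi-v)/t$. Compare $u$ with $v$, and use $\|\cdot\|_q\le\|\cdot\|_2$. $\square$

## 4. Loss of edges in the iterated schemes

### 4.1. Standard iterative scheme

We consider one run of (1) for each $N$, always with the same data $y^\delta$. The bandwidth $\sigma$, the image $x_0$ and the choice of minimizers may depend on $N$.

We say that the runs have *bounded range* if one fixed bounded interval contains the values of all $x_k$, $k\ge1$. The term also covers the variant of (1) in which these iterates are clipped to a fixed bounded interval before the graph is built. In that variant, $\varrho(x_k)$ and $\omega_{x_k}$ refer to the clipped image.

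**Definition 3 (Forgetting).** The runs *forget from step $k_0$* if

$$\operatorname{dist}_q\big(x_k,\mathcal T_\lambda(y^\delta)\big)\to0$$

along every sequence of pairs $(N,k)$ with $N\to\infty$, $k\ge k_0$ and $\lambda_k\to\lambda\in[\lambda_{\min},\infty]$.

For a constant parameter $\lambda$, this means that $\sup_{k\ge k_0}\operatorname{dist}_q(x_k,\mathcal T_\lambda(y^\delta))\to0$. The limit set does not involve $x_0$, $\sigma$ or $B$.

**Theorem 4.1.** *Assume Hypotheses 1 and 2. Let $x_0$ be arbitrary, and put $s=\liminf_{N\to\infty}B^{-2}\sigma^2\log N$.*

(i) *Suppose that the runs have bounded range and that $N\omega_*^2\to\infty$, which holds if $s>2$. Then they forget from step $2$. If $q>1$, then for large $N$,*

$$\sup_{k\ge2}\|x_k-\mathcal T_{\lambda_k}(y^\delta)\|_q\le C\Big(\frac1{N\omega_*^2}+\frac1{\sqrt N}\Big)^{1/8}.$$

(ii) *Without any range assumption, if $s>1+2/q$, the runs forget from a step $k_0$ that depends only on $s$ and $q$. If $s>2+2/q$, one can take $k_0=2$.*

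*Proof.* Write $\varrho_k=\varrho(x_k)$. For $k\ge1$, let $\omega$ be the weights used at step $k$, and put $f_k=N\Delta_\omega x_k$. By (7), $\|f_k\|_1\le\|f_k\|_q\le F$. By Proposition 1, it suffices to show that $\sup_{k\ge k_0-1}\varrho_k\to0$.

(i) Lemma 3(i) gives $\varrho_k\le C/(N\omega_*^2)$ for every $k\ge1$. The rate follows from Proposition 1(i).

(ii) We have $x_k-\bar x_k=G_\omega f_k$. Lemma 2(i) therefore gives $\|x_k-\bar x_k\|_q\le CF(1+\varrho_{k-1})$. Inserting this in Lemma 3(ii), we obtain

$$\varrho_k\le\Theta\,(1+\varrho_{k-1})^{q/2},\qquad \Theta=C\big(N\omega_*^{1+2/q}\big)^{-q/2}. \tag{9}$$

Choose $s'$ with $1+2/q<s'<s$. For large $N$ we have $\omega_*\ge N^{-1/s'}$. Hence $\Theta\le N^{-\gamma}\le1/2$ for some $\gamma=\gamma(s',q)>0$, and $\varrho_0\le d/\omega_*\le d\sqrt N$. Since $q\le2$, iteration of (9) gives

$$\varrho_k\le2\Theta+\Theta^k\varrho_0\le(2+d)N^{-\gamma}\qquad\text{for }k\ge1+\frac1{2\gamma}.$$

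If $s>2+2/q$, then (9) and $\varrho_0\le d/\omega_*$ already give

$$\varrho_1\le C\big(N\omega_*^{2+2/q}\big)^{-q/2}\to0.$$

For large $N$, induction then gives $\varrho_k\le2\Theta$ for all $k\ge2$. $\square$

When the graph parameters are fixed, as in [1], Hypothesis 1 is unnecessary.

**Corollary 1.** *Assume Hypothesis 2, and let $\sigma$ be independent of $N$. For every $q\in[1,2]$ and every choice of $x_0$, the runs forget from step $2$, with convergence in $L^2$.*

*Proof.* The derivation of (9) does not use Hypothesis 1. Since $\omega_*$ is fixed, it gives $\sup_{k\ge1}\varrho_k=O(N^{-q/2})$. Apply Proposition 1(iii). $\square$

**Remark 1.** Two steps are needed in general. If $|\nabla_ex_0|\ge B$ on every link, then $\Delta_{x_0}=\omega_*\Delta_1$. For fixed $\sigma$ and $\lambda$, the first iterate therefore approaches $\mathcal T_{\lambda\omega_*^q}(y^\delta)$.

A graph built from a ground truth of bounded variation is lost at once. Indeed, $x_0=\Pi x_{\rm gt}$ then satisfies $\sum_e|\nabla_ex_0|\le Cn$. By (6), $\varrho(x_0)\le C/(n\omega_*)$, so Proposition 1 applies already to $x_1$ when $N\omega_*^2\to\infty$.

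### 4.2. Error-equation and mixed iterative schemes

The error-equation scheme of [1] starts from $x_0,h_0\in X$ and computes

$$r_{k-1}=y^\delta-Kx_{k-1},\qquad h_k\in T_{\lambda_k,h_{k-1}}(r_{k-1}),\qquad x_k=x_{k-1}+h_k.$$

The mixed scheme applies it after finitely many standard steps. The image $x_0$ now survives as a summand, but the graph again ceases to matter.

**Corollary 2.** *Assume Hypotheses 1 and 2, $q>1$ and $s>1+2/q$. Suppose that $\|r_0\|_Y$ is bounded independently of $N$, which is automatic in the mixed scheme. With $k_0$ as in Theorem 4.1*(ii),

$$\sup_{k\ge k_0}\|h_k-\mathcal T_{\lambda_k}(r_{k-1})\|_q\to0.$$

*Proof.* By (7), $\|r_k\|_Y\le\|r_{k-1}\|_Y$, and a standard step leaves a residual of norm at most $\|y^\delta\|_Y$. Thus one constant $F$ serves for all steps, and (9) holds for $\varrho(h_k)$. Conclude by Proposition 1(i), which is uniform over bounded data. $\square$

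From step $k_0$ on, each correction is therefore asymptotically that of classical iterated Tikhonov regularization.

## 5. Persistence of edges

We now show that the constant $2$ in Theorem 4.1 cannot be lowered.

Divide $\Omega$ into $L\times L$ equal square cells, and let $n$ be a multiple of $L$. A *block image* is a nonconstant function $x_{\rm gt}$ that is constant on each cell. Its *regions* are obtained by merging cells that share a side and have the same value. Let $\mathcal V$ be the finite-dimensional space of functions that are constant on each region. Let $J$ be the smallest gap between distinct values of $x_{\rm gt}$.

Call a link *crossing* if $\nabla_ex_{\rm gt}\ne0$. Fix $0<b<\min\{B,J\}$ and define

$$\mathcal Z=\{z\in X:\ |\nabla_ez|\ge b\text{ on crossing links},\ \ |\nabla_ez|\le\sigma\text{ on all other links}\}.$$

This set contains $x_{\rm gt}$. Its elements have the correct edges but may have wrong gray levels.

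**Theorem 5.1.** *Let $q\in[1,2]$, let $x_{\rm gt}$ be a block image, and let $K$ be injective on $\mathcal V$. Assume Hypothesis 2 and $\lambda_k\le\lambda_{\max}$. Put*

$$\mu=\delta+\big(n\,e^{-b^2/\sigma^2}\big)^{1/4}.$$

*There are $c,C>0$, independent of $N$, $\sigma$ and $\delta$, with the following property. If $\mu\le c\min\{\sigma,1/\log n\}$ and $x_0\in\mathcal Z$, then*

$$x_k\in\mathcal Z\quad\text{and}\quad\|x_k-x_{\rm gt}\|_\infty\le C\mu\log n\qquad\text{for all }k\ge1.$$

*Proof.* By induction, it suffices to prove both conclusions for $u\in T_{\lambda_k,z}(y^\delta)$ with $z\in\mathcal Z$. Put $f=N\Delta_zu$. For small $c$ we have $\mu\le1$.

There are $O(n)$ crossing links, each of weight at most $e^{-b^2/\sigma^2}$. Hence $\mathcal E_z(x_{\rm gt})\le C\mu^4$. Lemma 4 with $\varphi=x_{\rm gt}$ and $t=1$ bounds the minimum value by $C\mu^2$. Therefore

$$\|Ku-y^\delta\|_Y\le C\mu,\qquad \|f\|_1\le\|f\|_q\le C\mu^{2/q}\le C\mu. \tag{10}$$

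Apply (4) with the interval between the values of $u$ at the endpoints of a link $e$. This gives $\omega_z(e)|\nabla_eu|\le\|f\|_1/2$. Non-crossing links have weight at least $\exp(-1)$, so for small $c$,

$$|\nabla_eu|\le C\mu\le\sigma\qquad\text{on non-crossing links.} \tag{11}$$

Let $Q$ be a cell, and let $D=\max_Qu-\min_Qu$. Apply (4) with the interval $[\min_Qu,\max_Qu]$, and use the last inequality in (3) on $Q$. All links inside $Q$ are non-crossing, so

$$D^2\le C\log n\sum_{e\subset Q}|\nabla_eu|^2\le C\log n\;D\|f\|_1.$$

Thus $D\le C\mu\log n$. Adjacent cells of one region are joined by a non-crossing link. By (11), there is therefore $v\in\mathcal V$ with $\|u-v\|_\infty\le C\mu\log n$.

By (10), $\|K(v-x_{\rm gt})\|_Y\le C\mu\log n$. Since $K$ is injective on the fixed finite-dimensional space $\mathcal V$, it follows that $\|u-x_{\rm gt}\|_\infty\le C\mu\log n$. On crossing links we then have $|\nabla_eu|\ge J-2C\mu\log n\ge b$, provided $c$ is small. Together with (11), this gives $u\in\mathcal Z$. $\square$

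The proof also covers clipping to an interval that contains the values of $x_{\rm gt}$. Such a clipping increases neither $|\nabla_eu|$ nor $|u-x_{\rm gt}|$.

**Corollary 3.** *Let $q\in[1,2]$, let $x_{\rm gt}$ be a block image, and let $K$ be injective on $\mathcal V$. Take exact data, $x_0=x_{\rm gt}$, and a constant parameter $\lambda_k=\lambda>0$. If*

$$\limsup_{N\to\infty}\sigma^2\log N<2\min\{B,J\}^2,$$

*then $\sup_k\|x_k-x_{\rm gt}\|_\infty\to0$. The runs have bounded range for large $N$, and they do not forget from any step.*

*Proof.* Choose $b<\min\{B,J\}$ and $\gamma>0$ such that $\log n\le(1-\gamma)b^2/\sigma^2$ for large $N$. Then $\sigma\to0$, $\sigma^2\log n$ is bounded, and

$$\mu\le e^{-\gamma b^2/(4\sigma^2)}=o(\sigma^2).$$

Theorem 5.1 applies and gives the convergence. Since $x_{\rm gt}\notin W^{1,1}(\Omega)$, it has positive $L^q$ distance from the compact set $\mathcal T_\lambda(Kx_{\rm gt})$. $\square$

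Taking $J\ge B$ shows that the threshold $s=2$ in Theorem 4.1(i) is sharp for every $q$. For $q=2$, it also shows that the threshold in Theorem 4.1(ii) is sharp.

## 6. Creation of edges

Theorem 5.1 requires the edges to be present in $x_0$. We now ask when the iteration can produce them. The results of this section also hold without a cap, that is, for $B=\infty$.

**Theorem 6.1.** *Assume Hypothesis 2.*

(i) *Let $1<q\le2$ and $0<a<1$. Suppose that $\max_e|\nabla_ex_0|=O(n^{-a})$ and $\sigma n^a\to\infty$. Then the weights tend to $1$, uniformly over all links and all iterations. The runs forget from step $1$, with convergence in $L^2$. In particular, this holds if $x_0$ is uniformly Lipschitz and $\sigma\ge N^{-\beta}$ for some $\beta<1/2$.*

(ii) *Let $q\in[1,2]$, let $\lambda_1$ be fixed, and suppose that $\sigma\sqrt N\to0$. Take the uniformly Lipschitz image $x_0(i)=(i_1+(R+1)i_2)/n$. Unless a constant image is a least-squares solution of* (ME),

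$$\liminf_{N\to\infty}\operatorname{dist}_2\big(x_1,\mathcal T_{\lambda_1}(y^\delta)\big)>0.$$

*Proof.* (i) Let $\eta\in(0,1/2)$ be given by Lemma 5 in Appendix B. Suppose that the weights of $z=x_{k-1}$ are at least $1-\eta$. Put $f=N\Delta_zx_k$ and $g=|f|^{q-1}\operatorname{sign}f$. The optimality condition for $x_k$ is

$$\lambda_kN\Delta_zg=\Pi K^*(y^\delta-Kx_k).$$

By (7), the right side is bounded in $L^2$, and $|\bar g|\le F^{q-1}$. Lemma 2(ii) with $p=2/(q-1)$ gives $\|f\|_2^{q-1}=\|g\|_p\le C$. Lemma 5 then yields $\max_e|\nabla_ex_k|\le Cn^{-a}$, with $C$ independent of $k$.

The weights of $x_k$ are therefore at least $\exp(-C^2\sigma^{-2}n^{-2a})$, which tends to $1$. A bound of the same form holds for $x_0$ by assumption. For large $N$, induction gives the bound for all $k$. Hence $\sup_{k\ge0}\varrho(x_k)\to0$, and Proposition 1(iii) applies.

(ii) Here $|\nabla_ex_0|\ge1/n$ on every link, so the weights tend to zero uniformly. Thus $\mathcal E_{x_0}(\Pi\psi)\to0$ for every smooth $\psi$. Lemma 4 with $t=1$ and the density of smooth functions give

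$$\|Kx_1-y^\delta\|_Y\to\delta_0:=\inf_{x\in L^2}\|Kx-y^\delta\|_Y.$$

If the conclusion failed, compactness would give a minimizer $(c,f)$ of $\Psi_{\lambda_1}$ with residual $\delta_0$. This residual is orthogonal to the range of $K$. Replacing $f$ by $(1-t)f$ then changes the data term by $O(t^2)$ and the penalty by $-\lambda_1t\|f\|_q^q+O(t^2)$. Hence $f=0$, and the constant $c$ is a least-squares solution. $\square$

Part (i) uses $q>1$. For every $q$ and every initial image, a bounded range still limits the speed at which edges can form.

**Proposition 2.** *Assume Hypothesis 2, and let the runs have bounded range with an interval of length $D$. Then, for every $k\ge1$,*

$$\sum_e\big(\omega_{x_{k-1}}(e)-\omega_{x_k}(e)\big)_+\le\frac{DF}{2\sigma^2}.$$

*In particular, let $|A|\le N/2$. Lowering all weights on $\partial A$ from at least $1/2$ to at most $1/4$ takes at least $\sigma^2\sqrt{|A|}/(4DF)$ iterations.*

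*Proof.* Write $\omega$ and $\omega'$ for the old and new weights, and $z$ for the possibly clipped image $x_k$. Then

$$\omega_e-\omega_e'\le\omega_e(1-\omega_e')\le\sigma^{-2}\omega_e|\nabla_ez|^2.$$

Sum over $e$ and use (4) and (7). The second claim follows from $|\partial A|\ge\sqrt{|A|}/2$. $\square$

## Conclusions

For a fixed continuous problem with $\alpha_k\gtrsim N^q$, graph parameters that do not depend on $N$ give a method that reduces to classical Tikhonov regularization after two steps. Under Hypothesis 1, for $q=2$ or for runs of bounded range, the transition between loss and persistence of edges occurs when $\sigma\sqrt{\tfrac12\log N}$ crosses $B$. For $q>1$, the graph can affect a Lipschitz start only if $\sigma$ is as small as the pixel size, up to a factor $N^{o(1)}$.

Both scales occur in practice. In the seismic experiments of [5], the quantity $\sigma\sqrt{\tfrac12\log N}$ is about $1.4$ in our notation, for images of unit variance. In Tests 1 and 2 of [1], $\sigma\sqrt N$ is about $0.24$ and $1.3$. Our results are asymptotic and make no quantitative prediction for these experiments. They also use $q=1$, which Theorem 6.1(i) does not cover.

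We have not determined the behavior at the threshold itself. The case $q<2$ with unbounded iterates and $2<s\le1+2/q$ also remains open.

## Appendix A. The assumption on the regularization parameters

Recall that $\delta_0=\inf_{x\in L^2}\|Kx-y^\delta\|_Y\le\delta$.

**Proposition 3.** *For the standard scheme, Hypothesis 2 holds for all large $N$ in each of the following cases.*

(i) *We have $\delta>0$, and all iterates $x_k$, $k\ge1$, satisfy $\|Kx_k-y^\delta\|_Y\ge\tau\delta$ for a fixed $\tau>1$, as under the discrepancy principle.*

(ii) *The infimum $\delta_0$ is not attained, and the iterates are bounded in $L^2$ uniformly in $N$ and $k$.*

*Proof.* Otherwise there is a sequence of pairs $(N,k)$ with $N\to\infty$ and $\lambda_k=\alpha_kN^{-q}\to0$. For smooth $\psi$ and every $z$, we have $\mathcal E_z(\Pi\psi)\le\mathcal E_1(\Pi\psi)\le C_\psi$. Lemma 4 with $t=\sqrt{\lambda_k}$ gives

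$$\limsup\|Kx_k-y^\delta\|_Y\le\|K\psi-y^\delta\|_Y.$$

By density, the residuals tend to $\delta_0$. This contradicts (i). In case (ii), a weak cluster point of the iterates would attain $\delta_0$, which is again a contradiction. $\square$

**Remark 2.** We have not assumed the uniform coercivity condition $\|u\|_2\le C(\|Ku\|_Y+\|\Delta_zu\|_q)$ of [1]. It fails for every fixed compact $K$: take $u=\Pi\cos(\pi j\xi_1)$, let $N\to\infty$, and then let $j\to\infty$. The deblurring example verified in [1] has a kernel that shrinks with the pixels, so it lies outside our setting. Our results do not conflict with the vanishing-noise theorems of [1].

## Appendix B. A Hölder estimate for nearly constant weights

The proof follows the compactness method of Avellaneda and Lin [2].

**Lemma 5.** *For every $a\in(0,1)$ there are $\eta\in(0,1/2)$ and $C$, depending only on $a$ and $R$, such that $1-\eta\le\omega\le1$ implies*

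$$\max_e|\nabla_eu|\le Cn^{-a}\|N\Delta_\omega u\|_2\qquad\text{for all }u\in X.$$

*Proof.* Put $f=N\Delta_\omega u$ and fix a pixel $i_0$. For $1\le r\le n$, let $Q_r=\{i\in P:|i-i_0|_\infty\le r\}$. This is a rectangle whose sides contain between $r$ and $3r$ pixels. Let $S(r)$ be the root mean square deviation of $u$ from its mean on $Q_r$.

We claim that there are $\vartheta\in(0,1/4)$ and $0<\eta\le\vartheta/R$ such that $\omega\ge1-\eta$ implies

$$S(\vartheta r)\le\vartheta^a\max\Big\{S(r),\frac r{\eta n}\|f\|_2\Big\}\qquad\text{for }\eta^{-1}\le r\le n. \tag{12}$$

Fix $\vartheta$, and suppose that (12) fails along a sequence with $\eta\to0$. Then $r\to\infty$. Normalize $u$ so that it has mean zero on $Q_r$ and the maximum in (12) equals $1$. For $\phi$ supported in $Q_r$,

$$|\mathcal E_\omega(u,\phi)|=|\langle f,\phi\rangle|\le\frac\eta r\Big(\sum_i\phi(i)^2\Big)^{1/2}. \tag{13}$$

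Take a cutoff $0\le\chi\le1$ that equals $1$ on $Q_{r/2}$, vanishes outside $Q_{3r/4}$, and satisfies $|\nabla_e\chi|\le C/r$. For $e=(i,j)$,

$$\big(\nabla_e(\chi u)\big)^2=\nabla_eu\,\nabla_e(\chi^2u)+u(i)u(j)(\nabla_e\chi)^2.$$

Hence (13) with $\phi=\chi^2u$ gives $\mathcal E_1(\chi u)\le C$.

Center the grid at $i_0$ and rescale it by $1/r$. Along a subsequence, $Q_r$ converges to a closed rectangle $Q\subset[-1,1]^2$ that contains the origin and has sides of length at least $1$. Put $W=(-\frac12,\frac12)^2$. By the energy bound and Rellich's theorem, a further subsequence of the rescaled functions converges in $L^2$ to some $U\in H^1(Q\cap W)$. Their difference quotients converge weakly to the corresponding derivatives of $U$.

Since $\omega\to1$ uniformly, (13) gives

$$\kappa\int_{Q\cap W}\nabla U\cdot\nabla\phi=0\qquad\text{for all }\phi\in C_c^\infty(W).$$

Thus $U$ is harmonic, with Neumann conditions on the sides of $Q$ that meet $W$. There is at most one such side in each direction. Even reflection extends $U$ to a harmonic function on $W$ whose $L^2$ norm is bounded by an absolute constant.

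The interior gradient estimate now gives $\limsup S(\vartheta r)\le C_1\vartheta$, with $C_1$ absolute. If $\vartheta$ is so small that $C_1\vartheta<\vartheta^a$, this contradicts the failure of (12). The claim follows.

By Lemma 2(i), $S(n)\le C\|f\|_2$. This proves the lemma when $n<1/\eta$. Otherwise, iterate (12) to obtain $S(\vartheta^jn)\le C\vartheta^{ja}\|f\|_2$, up to the first $j$ with $\vartheta^jn<1/\eta$. The last radius lies between $R$ and $1/\eta$. Every link $e$ at $i_0$ therefore satisfies

$$|\nabla_eu|\le CS(\vartheta^jn)\le Cn^{-a}\|f\|_2.\qquad\square$$

## References

1. S. Aleotti, D. Bianchi, F. Boßmann, M. Donatelli, and P. Maurino. Iterated graph Laplacian for image restoration problems. arXiv:2607.17313.
2. M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40 (1987).
3. H. Bajpai, G. Mittal, and A. K. Giri. On the convergence of iterative regularization method assisted by the graph Laplacian with early stopping. arXiv:2506.23483.
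4. P. Bella and M. Schäffner. Local boundedness and Harnack inequality for solutions of linear non-uniformly elliptic equations. *Comm. Pure Appl. Math.* 74 (2021); arXiv:1901.07958.
5. D. Bianchi, F. Boßmann, W. Wang, and M. Liu. Improved impedance inversion by the iterated graph Laplacian. arXiv:2404.16324.
6. D. Bianchi, D. Evangelista, S. Aleotti, M. Donatelli, E. Loli Piccolomini, and W. Li. A data-dependent regularization method based on the graph Laplacian. *SIAM J. Sci. Comput.* 47 (2025); arXiv:2312.16936.
7. S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer, 2008.
8. A. Buades, B. Coll, and J.-M. Morel. Neighborhood filters and PDE's. *Numer. Math.* 105 (2006).
9. T. Coulhon and X. T. Duong. Riesz transform and related inequalities on noncompact Riemannian manifolds. *Comm. Pure Appl. Math.* 56 (2003).
10. S. Esedoglu. An analysis of the Perona–Malik scheme. *Comm. Pure Appl. Math.* 54 (2001).
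11. T. Franco and M. Tavares. Hydrodynamic limit for the SSEP with a slow membrane. *J. Stat. Phys.* 175 (2019); arXiv:1809.07911.
12. M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20 (2004).
13. J. Pang and G. Cheung. Graph Laplacian regularization for image denoising: analysis in the continuous domain. *IEEE Trans. Image Process.* 26 (2017); arXiv:1604.07948.
14. G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15 (1965).
15. G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 3 (1976).
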